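# Second order sensitivity analysis for state constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonlinear optimal control problems with one first order state constraint and a finite-dimensional parameter. The data are sufficiently smooth and satisfy the constraint qualification and coercivity conditions known to ensure directional differentiability. Nothing is assumed about the structure of the contact set. We prove that, near the reference parameter, the control and the multiplier are delta-convex functions of the parameter with values in $L^1$. Hence they are semismooth. At almost every nearby parameter their first order remainder is quadratic in $L^1$, the state has a second order expansion, and the optimal value has a third order one. At the reference parameter we give an explicit bound for the remainder. An example shows that the space $L^1$ and the exponents are optimal.

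**Keywords:** sensitivity analysis, nonlinear optimal control, first order state constraints, delta-convex mappings, second order expansions.

## 1. Introduction

A perturbation of a state constrained control problem may create or destroy contacts with the constraint, so the solution is usually a nonsmooth function of the parameter. For first order constraints, Lipschitz stability was proved by Malanowski (1995) and by Dontchev and Hager (1998), and under a weakened coercivity condition by Malanowski (2007). Under that condition, Malanowski (2011, Theorem 3) showed that solutions and multipliers are directionally differentiable, with controls measured in $L^2$. His proof adapts the polyhedricity argument of Haraux (1977) and Mignot (1976) and allows any contact set. It gives no rate for the remainder and does not say how the derivative varies with the parameter. The same is true of the later abstract theory of Christof and Wachsmuth (2020). Finer information comes from shooting methods (Malanowski and Maurer, 1998; Bonnans and Hermant, 2008), which need finitely many junction times and strict complementarity on boundary arcs.

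Here we obtain second order information without such structural conditions. We keep the problem and the hypotheses of Malanowski (2011), except that the dynamics and the cost are of class $C^6$ and the constraint is of class $C^7$. The principal result, Theorem 2, states that the solution map is locally *delta-convex*, with controls and multipliers measured in $L^1$. This means that its deviation from linearity is dominated by that of a single convex function. Directional differentiability follows, and so do semismoothness, bounded variation of the derivative along segments, and second order expansions almost everywhere. Theorem 3 bounds the remainder at the reference parameter in terms of the reference solution.

The theory of delta-convex mappings is due to Veselý and Zajíček (1989), and our Lemma 1 is in the spirit of their inverse function theorem. Pointwise convexity of solution maps of obstacle problems is well known. Christof and Wachsmuth (2023a) used it to prove semismoothness, and they later treated the energy norm (2023b). The optimality system of a nonlinear control problem need not have this convexity. Moreover, the control corresponds to the *derivative* of the solution of an obstacle problem. We overcome these difficulties by an exact reduction to a projection and by a convex control function built from all dyadic scales.

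Section 2 deals with the projection. Section 3 introduces the control problem and the reduction. Section 4 contains the sensitivity results and the example.

## 2. Projection onto the cone of multipliers

The norms of $L^r(0,1)$ and $W^{1,r}(0,1)$ are denoted by $\|\cdot\|_r$ and $\|\cdot\|_{1,r}$. For $E\subset[0,1]$, $|E|$ is its measure and $E^\delta=\{t\in[0,1]\mid \operatorname{dist}(t,E)\le\delta\}$. The letters $C$ and $c$ stand for generic positive constants.

Let $B\subset\mathbb R^l$ be an open ball and $X$ a Banach space. For a map $\xi$ on $B$ and a finite convex combination $h=\sum\lambda_jh_j$ of points of $B$, put
$$\Delta\xi=\sum\lambda_j\xi(h_j)-\xi(h),\qquad \varrho=\Delta|\cdot|^2=\sum\lambda_j|h_j-h|^2 .$$
A continuous map $\xi:B\to X$ is *delta-convex*, with a convex *control function* $F:B\to\mathbb R$, if $\|\Delta\xi\|\le\Delta F$ for all such combinations. Equivalently, $F+\Lambda\circ\xi$ is convex for each $\Lambda\in X^*$ with $\|\Lambda\|\le1$. For $X=\mathbb R$ this means that $\xi$ is a difference of convex functions.

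We use the mixing lemma of Veselý and Zajíček (1989, Lemma 4.8): *a continuous function on $B$ which at each point coincides with one of finitely many delta-convex functions is delta-convex.*

**Lemma 1.** *Let $\Gamma$ be a continuous convex function on $X$ whose subgradients form a relatively compact subset of $X^*$. Let $\xi:B\to X$ be bounded and continuous, let $K\ge0$, and put*
$$T=\sum\lambda_j\Gamma(\xi(h_j))-\Gamma\Big(\sum\lambda_j\xi(h_j)\Big)+K\varrho .$$
*If $\|\Delta\xi\|\le T$ for all convex combinations, then there is a convex $F:B\to\mathbb R$ such that $T\le\Delta F$ for all convex combinations.*

*Proof.* Choose a finite $\frac12$-net $\{\Lambda_i\}$ for the subgradients. Let $E_i$ be the set of $h$ for which some $\Lambda\in\partial\Gamma(\xi(h))$ satisfies $\|\Lambda-\Lambda_i\|\le\frac12$. These sets cover $B$. Put $F_i=\Gamma\circ\xi-\Lambda_i\circ\xi+K|\cdot|^2$. If the barycentre $h$ lies in $E_i$, the subgradient inequality gives
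$$T\le\Delta F_i+(\Lambda_i-\Lambda)\Delta\xi\le\Delta F_i+T/2 .$$
Thus
$$\|\Delta\xi\|\le T\le2\Delta F_i\qquad\text{for }h\in E_i. \tag{1}$$
Let $N\ge2\max\|\Lambda_i-\Lambda_{i'}\|$. For $h\in E_{i'}$, (1) yields $\Delta F_{i'}\ge0$ and
$$\Delta(F_i+NF_{i'})=(1+N)\Delta F_{i'}+(\Lambda_{i'}-\Lambda_i)\Delta\xi\ge0 .$$
So the bounded functions $F_{i'}$ and $F_i+NF_{i'}$ coincide on $E_{i'}$ with their convex envelopes over $B$. Hence $F_i$ coincides on each $E_{i'}$ with a delta-convex function. By the mixing lemma it has a control function $\phi_i$. In view of (1), we may take $F=2\sum\phi_i$. ∎

Let $\mathcal C\subset L^2(0,1)$ be the cone of nonnegative nonincreasing functions, and $P$ the metric projection onto $\mathcal C$. With a bounded $\eta\in\mathcal C$ we associate the measure $\mu\ge0$ on $(0,1]$ such that $\eta(t)=\mu((t,1])$ a.e. The following facts are classical (see Robertson, Wright and Dykstra, 1988). For bounded $\gamma$, we have $\eta=P\gamma$ if and only if $\eta\in\mathcal C$ and
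$$D(t):=\int_0^t(\eta-\gamma)\ge0\ \text{ on }[0,1],\qquad D=0\ \text{ on }\operatorname{supp}\mu. \tag{2}$$
The function $\int_0^tP\gamma$ is the least nondecreasing concave majorant of $\int_0^t\gamma$. In particular, $D(t)$ is convex in $\gamma$ for each $t$. Finally, $P$ is nonexpansive in $L^2$ and in $L^\infty$.

**Proposition 1.** *There is a continuous sublinear function $\Gamma$ on $W^{1,1}(0,1)$, whose subgradients form a relatively compact subset of the dual space, such that for all finite convex combinations*
$$\Big\|\sum\lambda_jP\gamma_j-P\Big(\sum\lambda_j\gamma_j\Big)\Big\|_1\le\sum\lambda_j\Gamma(\gamma_j)-\Gamma\Big(\sum\lambda_j\gamma_j\Big). \tag{3}$$

*Proof.* Extend a function $\gamma$ of bounded variation to $(0,2)$ by $\gamma(2-t)=-\gamma(t)$, and put $G(t)=\int_0^t\gamma$. For an interval $J\subset[0,2]$, let $W_J$ be the least concave majorant of $G|_J$, and let $W=W_{[0,2]}$. By symmetry, $\dot W=P\gamma$ on $(0,1)$. Define
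$$\Gamma(\gamma)=16\sum_{j\ge0}\sum_{J\in\mathcal J_j}\frac1{|J|}\int_J(W_J-G)\,dt,$$
where $\mathcal J_j$ consists of the intervals $[i2^{-j},(i+2)2^{-j}]\subset[0,2]$ with integer $i$. Each term is nonnegative, sublinear in $\gamma$, and continuous in $L^1$.

We have $W_J-G\le|J|\operatorname{osc}_J\gamma$ and $W_J-G\le\int_J|\gamma|$. Hence the sum over $\mathcal J_j$ is at most
$$C\min\{2^{-j}\operatorname{Var}_{(0,2)}\gamma,\ \|\gamma\|_1\}. \tag{4}$$
Every subgradient $\Lambda$ satisfies $\Lambda\le\Gamma$, so
$$|\Lambda\gamma|\le C(2^{-N}\|\gamma\|_{1,1}+N\|\gamma\|_1)\qquad\text{for all }N\ge1 .$$
The unit ball of $W^{1,1}$ is totally bounded in $L^1$, and the subgradients are equicontinuous on it in the $L^1$ metric. Their relative compactness follows from the Arzelà–Ascoli theorem.

We first prove (3) for step functions on a fixed dyadic grid. Let $\gamma$ and $\sigma$ be such functions, and let a superscript $s$ refer to $\gamma+s\sigma$. Put
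$$e=W^{s}+W^{-s}-2W^0,\qquad e_J=W_J^{s}+W_J^{-s}-2W_J^0\ge0 .$$
Let $I$ be a maximal interval on which the broken line $W^0$ is affine. Each endpoint of $I$ is $0$, $2$, or a corner of $W^0$. Corners persist for small $s$, so $W^{\pm s}=G^{\pm s}$ at both endpoints.

This has two consequences. First, $e$ is concave on $I$ and vanishes at its ends, whence
$$\int_I|\dot e|=2\max_Ie\le\frac4{|I|}\int_Ie .$$
Second, if $J\supset I$, then $W_J^{s'}=W^{s'}$ on $I$ for $s'=0,\pm s$, so $e_J=e$ on $I$. Each $I$ is contained in some $J\in\bigcup\mathcal J_j$ with $|J|\le4|I|$, and the intervals $I$ do not overlap. Therefore, for small $s$,
$$\|P(\gamma+s\sigma)+P(\gamma-s\sigma)-2P\gamma\|_1\le16\sum_J\frac1{|J|}\int_Je_J=\Gamma(\gamma+s\sigma)+\Gamma(\gamma-s\sigma)-2\Gamma(\gamma).$$

Let $\|\chi\|_\infty\le1$. On every line of step functions, the continuous function $\Gamma+\int\chi P(\cdot)$ satisfies the midpoint inequality at each point for all small increments. It is therefore convex, and (3) follows for step functions.

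In the general case, replace each $\gamma_j$ by its averages over finer and finer dyadic grids. Averaging is linear and does not increase the variation. By (4) and dominated convergence, (3) passes to the limit. ∎

The next proposition estimates the remainder at a given point. For $\gamma\in L^\infty$, let $D$ and $\mu$ be as in (2), and put $Z=\{D=0\}$ and $S=\operatorname{supp}\mu$. Note that $0\in Z$.

**Proposition 2.** *Let $\|\sigma\|_\infty,\|\dot\sigma\|_\infty\le K$. As $s\downarrow0$, the quotients $\nu_s=(P(\gamma+s\sigma)-P\gamma)/s$ have a weak\* limit $\nu$ in $L^\infty$. If $s,\delta>0$ satisfy*
$$D(t)>2Ks\operatorname{dist}(t,Z)\ \text{ for }t\notin Z^\delta,\qquad \mu([t-\delta,t+\delta])>2Ks\ \text{ for }t\in S, \tag{5}$$
*then $\|\nu_s-\nu\|_1\le CK(\delta+|Z^\delta\setminus Z|)$, where $C$ is an absolute constant.*

*Proof.* Let $D_s,\mu_s,Z_s$ correspond to $\gamma+s\sigma$, and put $z_s=(D_s-D)/s$. Then $\dot z_s=\nu_s-\sigma$ and $|\nu_s|\le K$. By convexity, $z_s$ decreases uniformly to a function $z$ as $s\downarrow0$. Thus $\nu=\dot z+\sigma$ exists.

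We have $z_s\ge0$ on $Z$ and $z_s\le0$ on $Z_s$. So $D\le2Ks\operatorname{dist}(\cdot,Z)$ on $Z_s$. A closed interval disjoint from $Z_s$ has $\mu$-measure at most $2s\|\nu_s\|_\infty\le2Ks$. Hence (5) implies
$$Z_s\subset Z^\delta,\qquad S\subset Z_s^\delta .$$
The same argument shows that each point of $S$ is approached by $Z_s$ as $s\downarrow0$. Hence $z=0$ on $S$.

Put $e=z_s-z\ge0$ and $\omega=\delta+|Z^\delta\setminus Z|$. We have to estimate $\int|\dot e|$, and we know that $|\dot e|\le2K$.

Consider first the set $Z_s^\delta$. Its part outside $Z$ has measure at most $|Z^{2\delta}\setminus Z|\le2\omega$. On $Z\cap Z_s$ we have $e=0$. Let $I$ be a component of $[0,1]\setminus Z_s$ with both ends in $Z_s$, and let $w$ be $z_s$ or $z$. Then $w\le0$ at the ends of $I$. On each component of $\{w>0\}\cap I$ the function $\dot w+\sigma$ is nondecreasing. For $z_s$ this follows from $\mu_s(I)=0$. For $z$ the function is constant, because $\{z>0\}$ meets neither $S$ nor any $Z_{s'}$. Since $w$ vanishes at both ends of such a component, $|\dot w|\le K|I|$ there.

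As $z_s\ge z\ge0$ on $Z$, we get $|\dot e|\le2K|I|$ a.e. on $Z\cap I$. Moreover, $|I\cap Z_s^\delta|\le2\delta$. At most one component, the one containing $1$, has not been considered, and it contributes at most $2K\delta$. Summation gives
$$\int_{Z_s^\delta}|\dot e|\le CK\omega. \tag{6}$$

The rest of $[0,1]$ consists of intervals $(a+\delta,b-\delta)$, where $(a,b)$ is a component of $[0,1]\setminus Z_s$, and possibly of one interval $(a+\delta,1]$. These intervals do not meet $S\cup Z_s$. On each of them $\nu_s$ is constant and $\nu$ is nonincreasing, so $e$ is convex. On $(a+\delta,1]$ we have $\nu_s=0\le\nu$, so $e$ is also nonincreasing. The variation of $e$ on such an interval is therefore at most
$$e(a)+e(b)+\int_{(a,b)\cap Z_s^\delta}|\dot e|,$$
with $b=1$ and the term $e(b)$ omitted in the last case.

On $Z_s$ we have $e\le-z\le2K\operatorname{dist}(\cdot,Z)$. The points $a$ are more than $2\delta$ apart. Hence the open segments joining them to nearest points of $Z$ are disjoint subsets of $Z^\delta\setminus Z$, and $\sum e(a)\le2K\omega$. The same holds for the points $b$. Together with (6), this proves the estimate. ∎

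## 3. Optimal control problem

For $h\in\mathbb R^l$ consider
$$(\mathrm O)_h\qquad \min\int_0^1g(x,u,h)\,dt\quad\text{subject to}\quad\dot x=f(x,u,h),\quad x(0)=0,\quad\varphi(x,h)\le0,$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $\varphi$ is scalar. The reference parameter is $h=0$, and a hat marks quantities evaluated at the reference solution. Subscripts $x,u$ denote partial derivatives. Put
$$d=-\varphi,\qquad\varphi^1=\varphi_xf,\qquad\mathcal H=g+\langle p,f\rangle+\eta\varphi^1 .$$
A *stationary point* is a function $\zeta=(x,p,u,\eta)$ such that
$$\dot x=f,\quad x(0)=0,\qquad\dot p=-\mathcal H_x,\quad p(1)=0,\qquad\mathcal H_u=0, \tag{7}$$
$$d\ge0,\qquad\eta\in\mathcal C,\qquad d=0\ \text{ on }\operatorname{supp}\mu. \tag{8}$$
Here $\mu$ is the measure associated with $\eta$. In Malanowski (2011), $\eta$ is denoted by $\dot\kappa$. Assume:

**(A1)** $f$ and $g$ are of class $C^6$, and $\varphi$ is of class $C^7$.

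**(A2)** $(\mathrm O)_0$ has a local solution $(\hat x,\hat u)$ with $\hat u$ continuous.

**(A3)** The contact set $M=\{t\mid\hat d(t)=0\}$ does not contain $0$, and $\hat\varphi^1_u\ne0$ on $M$.

Then there are unique multipliers $(\hat p,\hat\eta)$ satisfying (7) and (8). Assume further:

**(A4)** $\hat{\mathcal H}_{uu}(t)$ is positive definite, uniformly in $t\in[0,1]$.

Then $\hat\zeta$ is Lipschitz continuous in $t$ (for both facts see Malanowski, 2011, Lemmas 3 and 4). Let $S=\operatorname{supp}\hat\mu$ and $N_\alpha=[0,1]\setminus\overline{\{-\dot{\hat\eta}\le\alpha\}}$. The last assumption is:

**(A5)** There are $\alpha,c>0$ such that
$$Q(y,v):=\int_0^1\big(\langle y,\hat{\mathcal H}_{xx}y\rangle+2\langle y,\hat{\mathcal H}_{xu}v\rangle+\langle v,\hat{\mathcal H}_{uu}v\rangle\big)dt\ge c(\|y\|_{1,2}^2+\|v\|_2^2)$$
whenever $\dot y=\hat f_xy+\hat f_uv$, $y(0)=0$, $\hat\varphi_xy=0$ on $N_\alpha$, and $\hat\varphi_xy(1)=0$ if $\hat\eta(1)>0$.

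The last two requirements hold if $\hat\varphi_xy=0$ on $S$. We start from the following known result (Malanowski, 2007, Theorem 4.6 and Corollary 4.8; see also (44)–(46) in Malanowski, 2011).

**Theorem 1.** *If (A1)–(A5) hold, then for $h$ near $0$ there is a locally unique stationary point $\zeta_h$, with $\zeta_0=\hat\zeta$, and $(x_h,u_h)$ is a local solution of $(\mathrm O)_h$. The functions $\zeta_h$ are Lipschitz in $t$, uniformly in $h$. The map $h\mapsto\zeta_h$ is Lipschitz into $W^{1,2}\times W^{1,2}\times L^2\times L^2$.*

In particular, $\zeta_h\to\hat\zeta$ uniformly as $h\to0$. We now rewrite (8) as a projection that does not depend on $h$. Define the following functions of $(t,\zeta,h)$:
$$b=\langle\varphi^1_u,\mathcal H_{uu}^{-1}\varphi^1_u\rangle,\qquad\beta=\frac t{tb+d},\qquad D=\beta d .$$
By (A3) and (A4), $tb+d>0$ along the reference solution. So these functions are of class $C^4$ in a tube around it. Introduce the vector fields
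$$X_0=\partial_t+f\cdot\partial_x-\mathcal H_x\cdot\partial_p-\mathcal H_{uu}^{-1}(\mathcal H_{ux}f-f_u^*\mathcal H_x)\cdot\partial_u,\qquad X_1=\partial_\eta-\mathcal H_{uu}^{-1}\varphi^1_u\cdot\partial_u .$$
Put $\Psi=X_0D$ and $A=-X_0\Psi$. Both are at least of class $C^2$.

**Lemma 2.** *For $h$ near $0$, the function $\gamma_h=\eta_h-\Psi(\cdot,\zeta_h,h)$ satisfies $\eta_h=P\gamma_h$, and along $\zeta_h$*
$$\int_0^t(\eta-\gamma)=D,\qquad\gamma=\eta-\Psi,\qquad\dot\gamma=A. \tag{9}$$
*The map $h\mapsto(\zeta_h,\gamma_h)$ is Lipschitz into $L^\infty\times W^{1,\infty}$.*

*Proof.* Differentiating $\mathcal H_u=0$, we see that $d/dt=X_0+\dot\eta X_1$ a.e. along $\zeta_h$. Note that $X_1d=0$, $X_0d=-\varphi^1$ and $X_1X_0d=b$. At almost every $t$ with $\dot\eta\ne0$ we have $d=0$, $X_0d=\dot d=0$ and $\beta b=1$. At such points
$$X_1D=d\,X_1\beta=0,\qquad X_1\Psi=\beta b+X_0d\,X_1\beta+d\,X_1X_0\beta=1 .$$
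Hence $\dot D=\Psi$ and $\dot\Psi=\dot\eta-A$ a.e. Since $D(0)=0$, (9) follows. The function $D$ is nonnegative and vanishes wherever $d$ does, so (2) gives $\eta_h=P\gamma_h$.

By (9) and Theorem 1, $h\mapsto\gamma_h$ is Lipschitz into $W^{1,1}\subset L^\infty$. As $P$ is nonexpansive in $L^\infty$, the map $h\mapsto\eta_h$ is Lipschitz into $L^\infty$. So is $h\mapsto u_h$, by $\mathcal H_u=0$ and (A4). The bound for $\dot\gamma_h$ then follows from (9). ∎

## 4. Sensitivity analysis for the optimal control problem

For $R=(y,q,v,\nu)$ put
$$\|R\|=\|y\|_{1,1}+\|q\|_{1,1}+\|v\|_1+\|\nu\|_1 .$$
This norm dominates the uniform norms of $y$ and $q$.

Let $R$ be bounded, let $y,q,\sigma$ be Lipschitz, and let $y(0)=0$, $q(1)=0$. We call $(R,\sigma)$ an *$\varepsilon$-variation at $h$* if it satisfies the linearization of (7) and (9) up to $\varepsilon$. That is, the functions
$$\begin{gathered}\dot y-\partial_\zeta f\,R,\qquad\dot q+\partial_\zeta\mathcal H_x\,R,\qquad\partial_\zeta\mathcal H_u\,R,\\ \int_0^t(\nu-\sigma)-\partial_\zeta D\,R,\qquad\sigma-\nu+\partial_\zeta\Psi\,R,\qquad\dot\sigma-\partial_\zeta A\,R,\end{gathered} \tag{10}$$
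with coefficients evaluated along $(\zeta_h,h)$, are bounded by $\varepsilon$ in $L^\infty$.

**Lemma 3.** *If (A1)–(A5) hold, there are $C,\rho>0$ with the following property. Let $|h|<\rho$ and let $(R,\sigma)$ be an $\varepsilon$-variation at $h$. Suppose that $\sigma=\gamma'-\gamma''$, where*
$$\|\gamma'-\hat\gamma\|_\infty<\rho,\qquad\|\gamma''-\hat\gamma\|_\infty<\rho,\qquad\|\nu-(P\gamma'-P\gamma'')\|_1\le\varepsilon .$$
*Then $\|R\|+\|\sigma\|_{1,1}\le C\varepsilon$.*

*Proof.* By (10), $\|R\|+\|\sigma\|_{1,1}\le C(\|R\|_1+\varepsilon)$. So if the assertion fails, there are data with $h_i\to0$, with $\gamma_i',\gamma_i''\to\hat\gamma$ in $L^\infty$, and with $\varepsilon_i/c_i\to0$, where $c_i=\|R_i\|_1>0$. Divide $R_i$ and $\sigma_i$ by $c_i$, keeping the notation, and put $\nu_i^*=(P\gamma_i'-P\gamma_i'')/c_i$.

The sequences $y_i,q_i,\sigma_i$ are bounded in $W^{1,1}$. Also $\|\nu_i^*\|_\infty\le\|\sigma_i\|_\infty$ and $\|\nu_i-\nu_i^*\|_1\to0$. By (A4) and (10), each of $v_i,\dot y_i,\dot q_i$ is the sum of a bounded sequence in $L^\infty$ and a null sequence in $L^1$. Along a subsequence:

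- $R_i$ converges weakly in $L^1$ to a bounded $R=(y,q,v,\nu)$, and $y_i,q_i$ converge uniformly;
- $\nu_i^*\to\nu$ weakly in $L^2$, and $\sigma_i\to\sigma$ strongly in $L^2$.

For the limit, the first four expressions in (10) vanish, with coefficients taken at $h=0$.

Let $D_i',D_i''$ and $\mu_i',\mu_i''$ correspond to $\gamma_i',\gamma_i''$ as in (2). Then $e_i=(D_i'-D_i'')/c_i$ converges uniformly to $e=\int_0^t(\nu-\sigma)$. With $z=-\hat\varphi_xy$ we have, a.e.,
$$e=\partial_\zeta\hat D\,R=\hat\beta z+\hat d\,\partial_\zeta\hat\beta\,R .$$
Thus $|e-\hat\beta z|\le C\hat d$ everywhere, by continuity. In particular, $z=\hat be$ on $M\cup\{0\}$.

Each point of $S$ is a limit of zeros of $D_i'$, where $e_i\le0$, and of zeros of $D_i''$, where $e_i\ge0$. So $e=z=0$ on $S$.

For large $i$, the functions $D_i'$ and $D_i''$ are positive on any given compact subset of $(0,1]\setminus M$. Hence $\nu$ is constant on each component of $(0,1]\setminus M$, and it is zero on the component containing $1$, if there is one. Since the Lipschitz function $z-\hat be$ vanishes on $M\cup\{0\}$, it follows that
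$$\int_0^1\nu\dot z\,dt=\int_0^1\nu\,\frac d{dt}(\hat be)\,dt. \tag{11}$$
On the other hand, integration by parts and (2) give
$$\int_0^1\nu_i^*\frac d{dt}(\hat be_i)\,dt=c_i^{-2}\int_{(0,1]}\hat b\,(D_i'-D_i'')\,d(\mu_i'-\mu_i'')\le0 .$$
Here $\dot e_i=\nu_i^*-\sigma_i$. The term $\int\hat b(\nu_i^*)^2$ is weakly lower semicontinuous, and the other terms converge. So (11) is nonpositive.

Multiply the linearized adjoint equation by $y$ and the linearization of $\mathcal H_u=0$ by $v$, add, and integrate. We obtain
$$Q(y,v)=-\int_0^1\nu(\hat\varphi^1_xy+\hat\varphi^1_uv)\,dt=\int_0^1\nu\dot z\,dt\le0 .$$
Since $z=0$ on $S$, (A5) yields $y=0$ and $v=0$. What remains of the linearized system is
$$-\dot q=\hat f_x^*q+\nu\hat\varphi^1_x,\qquad q(1)=0,\qquad\hat f_u^*q+\nu\hat\varphi^1_u=0 .$$
Let $t_0\le1$ be the least time such that $q$ and $\nu$ vanish on $(t_0,1)$, and suppose $t_0>0$. If $t_0\in M$, then $|\nu|\le C|q|$ near $t_0$ by (A3). If $t_0\notin M$, then $\nu=0$ near $t_0$. In both cases Gronwall's lemma contradicts the choice of $t_0$.

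Thus $R=0$, and consequently $e=0$ and $\sigma=0$. Now $\|\nu_i^*\|_2\le\|\sigma_i\|_2\to0$, so $\nu_i\to0$ in $L^1$. By (10), also $v_i\to0$ in $L^1$. This contradicts $\|R_i\|_1=1$. ∎

We can now prove the principal result. We write $\zeta'(h;k)$ for the directional derivative and put
$$R(h;k)=\zeta_{h+k}-\zeta_h-\zeta'(h;k).$$

**Theorem 2.** *If (A1)–(A5) hold, then $h\mapsto\zeta_h$ is delta-convex in the norm $\|\cdot\|$ on an open ball $B$ centred at $0$. If $F$ is a control function, the following statements hold.*

*(i) For all $h\in B$ and all $k$, the derivative $\zeta'(h;k)$ exists in this norm. If $h+k\in B$, then*
$$\|R(h;k)\|\le F(h+k)-F(h)-F'(h;k),$$
$$\|\zeta'(h+k;k)-\zeta'(h;k)\|\le F'(h+k;k)-F'(h;k).$$
*Both sides are $o(|k|)$, so the map is semismooth. The derivative $\zeta'(\cdot\,;k)$ has bounded variation on each compact segment in $B$ parallel to $k$.*

*(ii) For almost every $h\in B$, the map $\zeta'(h;\cdot)$ is linear and, as $k\to0$,*
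$$\|R(h;k)\|=O(|k|^2),\qquad\|R(h;k)\|_r=O(|k|^{1+1/r})\quad(1\le r<\infty).$$
*Moreover, there is a measure-valued quadratic form $\zeta''(h)$ such that*
$$|k|^{-2}\big(R(h;k)-\tfrac12\zeta''(h)(k,k)\big)\to0$$
*weakly\* in the sense of measures on $[0,1]$. The $x$- and $p$-components of $\zeta''(h)(k,k)$ are functions of bounded variation, and for them the convergence is strong in every $L^r$, $r<\infty$.*

*(iii) The value $V(h)=\int_0^1g(x_h,u_h,h)\,dt$ is of class $C^1$ on $B$, its gradient is delta-convex, and it has a third order Taylor expansion at almost every $h\in B$.*

Since the quotients are bounded in $L^\infty$, they also converge in $L^2$. So $\zeta'(0;k)$ is the derivative found in Malanowski (2011).

*Proof.* Take a convex combination $h=\sum\lambda_jh_j$ in a small ball $B$. For any $C^2$ function $\Theta(t,\zeta,h)$, Taylor's formula and Lemma 2 give, uniformly in $t$,
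$$\sum\lambda_j\Theta(t,\zeta_{h_j},h_j)-\Theta(t,\zeta_h,h)=\partial_\zeta\Theta(t,\zeta_h,h)\,\Delta\zeta+O(\varrho). \tag{12}$$
Applying this to (7) and (9), we find that $(\Delta\zeta,\Delta\gamma)$ is a $C\varrho$-variation at $h$.

Put $\gamma'=\sum\lambda_j\gamma_{h_j}$ and $\gamma''=\gamma_h$. By Lemma 2,
$$\Delta\eta-(P\gamma'-P\gamma'')=\sum\lambda_jP\gamma_{h_j}-P\gamma' .$$
Proposition 1 and Lemma 3 therefore yield
$$\|\Delta\zeta\|+\|\Delta\gamma\|_{1,1}\le C\Big(\sum\lambda_j\Gamma(\gamma_{h_j})-\Gamma(\gamma')+\varrho\Big).$$
Apply Lemma 1 with $X=W^{1,1}$, $\xi(h)=\gamma_h$ and $C\Gamma$ in place of $\Gamma$. It bounds the right-hand side by $\Delta F$ for a convex $F$. Thus both $h\mapsto\zeta_h$ and $h\mapsto\gamma_h$ are delta-convex.

(i) For $s<s'$, let $\zeta[s,s']$ and $F[s,s']$ be the difference quotients between $h+sk$ and $h+s'k$. The functions $F+\Lambda\circ\zeta$, $\|\Lambda\|\le1$, are convex, so their slopes are monotone. Hence
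$$\|\zeta[s_2,s_2']-\zeta[s_1,s_1']\|\le F[s_2,s_2']-F[s_1,s_1']\qquad\text{if }s_1\le s_2,\ s_1'\le s_2' .$$
It follows that $\zeta[0,s]$ is Cauchy as $s\downarrow0$. Passing to limits gives both inequalities, and the second one gives the bounded variation. The estimates $o(|k|)$ follow from the relations
$$F(h+k)=F(h)+F'(h;k)+o(|k|),\qquad F'(h+k;k)\le F(h+2k)-F(h+k),$$
valid for every finite convex function.

(ii) Let $\mathcal S$ be a countable dense set of continuous vector functions $\chi$ on $[0,1]$. By Alexandrov's theorem (Evans and Gariepy, 1992, Section 6.4), a finite convex function has a second order Taylor expansion almost everywhere. So for almost every $h$ this is true simultaneously of $F$ and of all the functions $\int\langle\chi,\zeta_h\rangle dt$, $\chi\in\mathcal S$.

At such a point $\zeta'(h;\cdot)$ is linear, and (i) gives $\|R(h;k)\|=O(|k|^2)$. Interpolation with $\|R(h;k)\|_\infty\le C|k|$ gives the $L^r$ bound. The quadratic terms of the expansions are bounded by $C\|\chi\|_\infty|k|^2$. By density and the Riesz theorem they define $\zeta''(h)$, and the weak\* convergence follows. The $x$- and $p$-components of $R(h;k)/|k|^2$ are bounded in $W^{1,1}$, which is compactly embedded in $L^r$. This gives the last assertion.

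(iii) Let $z$ be the directional derivative of $d$ along $\zeta_h$ in a direction $k$. It is the uniform limit of difference quotients, which are nonnegative on $\operatorname{supp}\mu_h$ and nonpositive on $\operatorname{supp}\mu_{h+sk}$. Each point of the first set is approached by the second as $s\downarrow0$. So $z=0$ on $\operatorname{supp}\mu_h$. Differentiating $\int\mathcal H\,dt$ and using (7), we get
$$V'(h;k)=\Big(\int_0^1\partial_h\mathcal H\,dt+\eta_h(0)\,\partial_h\varphi(0,h)\Big)k .$$
The coefficient is continuous in $h$, so $V\in C^1$. By (A3), all $\eta_h$ are constant on a common initial interval, provided that $B$ is small. Hence (12) gives $|\Delta\nabla V|\le C(\|\Delta\zeta\|+\varrho)$, and $\nabla V$ is delta-convex. Integrating its second order expansion completes the proof. ∎

The reference parameter may belong to the exceptional set in (ii). The next theorem covers that case.

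**Theorem 3.** *Let (A1)–(A5) hold and $M\ne\emptyset$. There are $L,C>0$ with the following property. If $h$ is small and $\delta>0$ satisfies*
$$\hat d(t)>L|h|\operatorname{dist}(t,M)\ \text{ for }t\notin M^\delta,\qquad\hat\mu([t-\delta,t+\delta])>L|h|\ \text{ for }t\in S, \tag{13}$$
*then, with $\omega=|h|+\delta+|M^\delta\setminus M|$,*
$$\|R(0;h)\|\le C|h|\,\omega,\qquad\|R(0;h)\|_r\le C|h|\,\omega^{1/r}\quad(1\le r<\infty). \tag{14}$$
*One can always choose $\delta$ so that $\omega\to0$ as $h\to0$.*

*In particular, suppose that $M$ has finitely many components and that, for some $\theta\ge1$,*
$$\hat d\ge c\operatorname{dist}(\cdot,M)^{\theta+1},\qquad\hat\mu([t-\delta,t+\delta])\ge c\,\delta^\theta\quad(t\in S,\ 0<\delta\le1).$$
*Then $\|R(0;h)\|\le C|h|^{1+1/\theta}$ and $\|R(0;h)\|_r\le C|h|^{1+1/(r\theta)}$.*

*Proof.* Write $h=sk$ with $|k|=1$. Since $h\mapsto\gamma_h$ is delta-convex, it has a derivative $\sigma\in W^{1,1}$ at $0$ in the direction $k$. By Lemma 2, $\|\sigma\|_\infty,\|\dot\sigma\|_\infty\le K$, with $K$ independent of $k$. As $P$ is nonexpansive, the $\eta$-component of $\zeta'(0;k)$ is the function $\nu$ of Proposition 2 for the pair $(\hat\gamma,\sigma)$.

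The pair $(\zeta'(0;k),\sigma)$ satisfies the equations obtained by differentiating (7) and (9). By Taylor's formula and Lemma 2, $(R(0;h),\gamma_h-\hat\gamma-s\sigma)$ is therefore a $Cs^2$-variation at $0$. Lemma 3, with $\gamma'=\gamma_h$ and $\gamma''=\hat\gamma+s\sigma$, gives
$$\|R(0;h)\|\le C\big(s^2+\|P(\hat\gamma+s\sigma)-P\hat\gamma-s\nu\|_1\big).$$

The zero set of $\hat D$ is $Z=M\cup\{0\}$. We have $\hat D\ge ct$ for $t\le\frac12\min M$, and $\hat D\ge c\hat d$ for the other $t$. So for large $L$ and small $s$, (13) implies (5). Since $|Z^\delta\setminus Z|\le\delta+|M^\delta\setminus M|$, Proposition 2 proves the first estimate in (14). The second follows by interpolation.

By compactness, any fixed $\delta$ satisfies (13) for small $h$. Also $|M^\delta\setminus M|\to0$ as $\delta\to0$, because $M$ is closed. In the particular case take $\delta=C|h|^{1/\theta}$ and use $|M^\delta\setminus M|\le C\delta$. ∎

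**Example.** Let $\psi$ be smooth, with $\psi(0)=\psi'(0)=0$, with $\psi''>0$ on $(0,1]$, and with $\psi'$ convex on $[0,1]$. Consider
$$\min\frac12\int_0^1u^2dt,\qquad\dot x_1=u,\quad\dot x_2=1,\quad x(0)=0,\quad h-\psi(1-x_2)-x_1\le0 .$$
At $h=0$ we have $\hat u=\hat\eta=0$, $\hat d(t)=\psi(1-t)$, $M=\{1\}$ and $S=\emptyset$. Conditions (A1)–(A5) hold. For small $h>0$ the solution is
$$u_h(t)=\min\{\psi'(\tau),\psi'(1-t)\},\qquad\text{where}\quad h=\psi(\tau)+(1-\tau)\psi'(\tau).$$
By convexity of $\psi'$,
$$\tfrac12\tau\psi'(\tau)\le\psi'(\tau)-h\le\tau\psi'(\tau).$$
Hence $u'(0;h)=h$. For small $h$, we have $u_h-h\ge\tau h/2$ on $[0,1-\tau]$ and $u_h\le h/2$ on $[1-\tau/4,1]$. So the remainder of the state is at least $ch\tau$ in the uniform norm, and that of the control is at least $ch\tau^{1/r}$ in $L^r$. Three conclusions follow.

1. For $\psi(\tau)=\tau^{\theta+1}$ with an integer $\theta\ge1$, $\tau$ is of order $h^{1/\theta}$. Both exponents in Theorem 3 are attained, with polynomial data.

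2. For $\psi'(\tau)=e^{-2/\tau}$, $\tau$ is of order $1/\log(1/h)$. So even for $C^\infty$ data no power rate holds at every parameter, and the words "almost every" cannot be dropped from Theorem 2(ii).

3. Fix a small $h>0$. The set of $t$ with $\psi'(\tau)<\psi'(1-t)<\psi'(\tau)+k/2$ has length of order $k$ as $k\downarrow0$. On it, $u'(h;k)=k/(1-\tau)\ge k$ and $u_{h+k}-u_h\le k/2$. So the exponent $1+1/r$ in Theorem 2(ii) is attained on a whole interval of parameters. Consequently, $h\mapsto u_h$ is not delta-convex into $L^r$ for any $r>1$, since otherwise the $L^r$ remainder would be quadratic almost everywhere.

The proofs use the fact that there is a single constraint and that it is of the first order, since the multiplier is then a projection onto monotone functions. We make no claim for several constraints or for constraints of higher order. Nor do we claim that the smoothness required in (A1) is minimal.
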